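\documentclass{article}

\usepackage{amsfonts, amsmath, amssymb, amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ov}{\mathcal{O}_{\mathrm{vis}}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{The Approximation Threshold of\\ Sensor Network Design for Multiple Coverage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In the multiple coverage problem, all but a fraction $\delta$ of an environment must be in sight of at least $k$ sensors. The covered volume is not submodular, and greedy methods optimize a submodular substitute for it. We determine exactly what a polynomial-time algorithm can guarantee for the covered volume itself in polygons with holes, unless $\mathrm{P}=\mathrm{NP}$. The answer holds for every $k$, every budget and every level of optimal coverage. For $\delta\le e^{-2}$, the best possible ratio to the smallest complete $k$-fold cover is the number $\rho$ with $\Prob(\Poi(k\rho)<k)=\delta$. A next-best-view algorithm with explicit time-dependent weights attains it. For $\delta\ge e^{-1}$ the best ratio is $\ln(1/\delta)$, and $k$ synchronized runs of the single coverage greedy algorithm attain it. Behind these formulas is a new sharp inequality for the lower tail of integer-valued compound Poisson variables.
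\end{abstract}

\section{Introduction}

A network of cameras or transmitters survives the loss of $k-1$ devices wherever $k$ of them have a line of sight. Taus and Tsai \cite{TT} ask for the smallest network with this property on a fraction $1-\delta$ of a non-simply connected environment. They propose two methods. One is a greedy algorithm for a weighted sum of the volumes seen at least $1,2,\dots,k$ times. With decreasing weights this sum is submodular, which gives a guarantee. The other merges $k$ greedy runs for single coverage. It did surprisingly well in their experiments, and they leave its analysis to future work.

This leaves the basic questions open. How close to the smallest network can an efficient algorithm get? Which gain function gets there? Can the parallel method ever be the right one? We answer these questions in the worst case. The contributions are the following.

\begin{enumerate}
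\item[(i)] We find the exact trade-off between the number of sensors and the coverage that can be guaranteed in polynomial time, with an algorithm and a matching NP-hardness result (Theorem~\ref{thm:threshold}). It holds for all nonnegative weights, without submodularity. In particular it applies to the volume seen $k$ times.
\item[(ii)] The trade-off is an extremal problem over compound Poisson laws. We prove that an integer-valued compound Poisson variable $X$ of mean $\lambda$ satisfies
$$\Prob(X<k)\ge\min\{e^{-2},\,\Prob(\Poi(\lambda)<k)\}$$
(Theorem~\ref{thm:ineq}).
\item[(iii)] We deduce the threshold in closed form for every $k$ when $\delta\le e^{-2}$ or $\delta\ge e^{-1}$, and for every $\delta$ when $k\le3$ (Theorem~\ref{thm:ratio}). A reweighted form of the first method of \cite{TT} is optimal at high coverage. A synchronized form of the second is optimal at low coverage.
\end{enumerate}

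\subsection{Related work}

For single coverage in abstract set systems, Feige \cite{Feige} showed that the greedy algorithm cannot be improved. Barman, Fawzi, Ghoshal and G\"urp{\i}nar \cite{BFGG} and Barman, Fawzi and Ferm\'e \cite{BFF} found tight ratios, given by Poisson expectations, when the reward for an element is a concave function of the number of times it is covered. These are the closest earlier results. Our reduction follows their plan of attaching a covering gadget to Label Cover. They use concavity both to round and to control solutions that spread their budget unevenly. The requirement of being seen $k$ times is not concave, and Poisson laws no longer suffice to describe the answer. For partial set multi-cover, where costs and requirements vary and sets cannot be repeated, bicriteria algorithms with non-constant ratios are known \cite{Shi}. We know of no earlier tight threshold for a requirement $k\ge2$.

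Our gain function comes from Young's method of oblivious rounding \cite{Young}. Upper bounds of Chernoff type for multiple covers appear in \cite{KY}, and a greedy algorithm with geometric weights is analyzed in \cite{NP}. The algorithm is the easier half of our result.

Covering most of the area of a polygon once is studied in \cite{CEH,Elb}. Covering all of it is hard to approximate within a logarithmic factor when there are holes \cite{ESW}, and within any constant in simple polygons \cite{Lines}. We borrow from \cite{ESW} the idea of encoding a set system by a wall with slits, and adapt it to preserve area.

On the probabilistic side, Vlassis and Thomas \cite{VT} recently proved a conjecture of Gaffke. Proofs of Feige's conjecture \cite{Fu,NW} and of Samuels' conjecture \cite{Ling} followed. These two conjectures concern thresholds above the mean, and they imply Theorem~\ref{thm:ineq}(a). High coverage requires a threshold below the mean, where no positive bound holds without integrality. Our Lemma~\ref{lem:chain} is a Poisson form of the theorem of \cite{VT}. We give a direct proof, which owes to that work the idea of inserting a new step into a chain. Comparing weighted sums of exponential variables through the mode of an enlarged sum goes back to \cite{BDHP}; see also \cite{SB}.

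\section{The problem definition}

The free space $\Omega$ is the interior of a polygon with holes whose vertices are rational. Volume is normalized so that $\mathrm{Vol}(\Omega)=1$. For $x,z\in\Omega$, let $\phi_x(z)=1$ if the segment from $x$ to $z$ lies in $\Omega$, and let $\phi_x(z)=0$ otherwise. A \emph{network} is a finite set $P\subset\Omega$. Its order of visibility and its $k$-fold coverage are
$$\Ov(z;P)=\sum_{x\in P}\phi_x(z),\qquad C_k(P)=\mathrm{Vol}\{z:\Ov(z;P)\ge k\}.$$

\noindent\fbox{\begin{minipage}{0.95\linewidth}
\textbf{Multiple coverage problem:} given $\Omega$, find a network $P$ with $C_k(P)\ge1-\delta$ that has as few sensors as possible.
\end{minipage}}
\medskip

As in \cite{TT}, no minimum distance between sensors is imposed. Our algorithms return distinct points. Our lower bounds also hold for lists in which a point may be repeated.

We treat $C_k$ as one member of the family of objectives in \cite{TT}. Fix rational weights $w_1,\dots,w_k\ge0$ with sum $1$ and $w_k>0$, and set
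$$u(o)=\sum_{i\le\min(o,k)}w_i,\qquad f(P)=\int_\Omega u(\Ov(z;P))\,dz.$$
The theory in \cite{TT} needs $w_1\ge\dots\ge w_k$. The coverage $C_k$ is the case $w=(0,\dots,0,1)$.

Throughout, $k$, $w$, $\delta$ and the parameters $c,\rho,\epsilon$ below are constants. Numbers of sensors are written in unary.

\section{Methods}

This section describes the algorithm and states the results. All proofs are in Appendix~\ref{app}.

\subsection{The greedy algorithm}

The algorithm places sensors in clusters. A \emph{schedule} $j_1,\dots,j_T\in\{1,\dots,k\}$ lists the cluster sizes. Let $\mu$ be a probability measure on $\Omega$, such as the volume or a grid approximation of it. Let $p:\Omega\to[0,1]$ be a function, which we read as the chance that a future cluster sees $z$. Define
$$\psi_t(z,o)=\E\,u\Big(o+\sum_{s=t+1}^T j_sB_s\Big),\qquad B_s\text{ independent Bernoulli}(p(z)).$$
This is a forecast of the final reward at $z$, if $z$ is seen $o$ times after step $t$. The gain is the improvement of the forecast:
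$$\mathcal G_t(x,P)=\int\phi_x(z)\Big[\psi_t\big(z,\Ov(z;P)+j_t\big)-\psi_t\big(z,\Ov(z;P)\big)\Big]\,d\mu(z).$$

\begin{algorithm}[H]
\caption{The scheduled greedy algorithm}\label{alg}
\begin{algorithmic}
\State $P\gets$ empty list
\For{$t=1,\dots,T$}
\State find a point $x_t$ of the finite candidate set that maximizes $\mathcal G_t(x,P)$
\State add $j_t$ copies of $x_t$ to $P$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{prop}\label{prop:greedy}
Suppose that some probability distribution $\xi$ on the candidates satisfies $\sum_x\xi_x\phi_x(z)\ge p(z)$ for $\mu$-almost every $z$. Then the output of Algorithm~\ref{alg} satisfies
$$\int u(\Ov(z;P))\,d\mu(z)\ge\int\psi_0(z,0)\,d\mu(z).$$
\end{prop}

The algorithm does not need to know $\xi$. Suppose that $f=C_k$ and that some $n$ candidates see everything $k$ times. The uniform distribution on them shows that $p\equiv k/n$ is admissible. Two schedules then stand out.

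\paragraph{Single sensors.} If every $j_t=1$, then $\mathcal G_t$ is the gain function of \cite{TT} with the weights
\begin{equation}\label{eq:weights}
w_i^{(t)}=\Prob\big(\Bin(T-t,k/n)=k-i\big),\qquad i=1,\dots,k.
\end{equation}
The uncovered measure is at most $\Prob(\Bin(T,k/n)<k)$. With $\rho n$ sensors this tends to $\Prob(\Poi(k\rho)<k)$ as $n\to\infty$. Late in the run the weights increase with $i$, so they leave the submodular range.

\paragraph{Parallel runs.} If every $j_t=k$, then $\mathcal G_t$ is a multiple of the single coverage gain. This is the parallel algorithm of \cite{TT}, with all $k$ runs making the same greedy choices. The uncovered measure is at most $(1-k/n)^T$. With $\rho n$ sensors this tends to $e^{-\rho}$.

\subsection{A threshold theory}

For $\nu\in[0,\infty)^k$, let $N_j\sim\Poi(\nu_j)$ be independent, and put
$$X_\nu=\sum_{j=1}^k jN_j,\qquad |\nu|=\sum_{j=1}^k j\nu_j=\E X_\nu,\qquad F(\nu)=\E\,u(X_\nu).$$
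Let $\bar u$ be the least concave function on $[0,1]$ with $\bar u(i/k)\ge u(i)$ for $i=0,\dots,k$. Define
\begin{equation}\label{eq:Gamma}
\Gamma(c,\rho)=\inf_{Y:\ \E\bar u(Y)\ge c}\ \max_{|\nu|=k\rho}\ \E F(Y\nu),
\end{equation}
where $Y$ ranges over random variables with values in $[0,1]$. One may think of $kY$ as the order of visibility of a random point in a fractional solution, and of $\nu$ as the mix of cluster sizes used to round it.

\begin{thm}\label{thm:threshold}
Fix $c\in(0,1]$, a rational $\rho>0$, and $\epsilon>0$.
\begin{enumerate}
\item[(a)] There are a constant $n_0$ and a deterministic polynomial-time algorithm with the following property. Given $\Omega$ and $n\ge n_0$, it returns a network $P$ of at most $\rho n$ sensors. If some network of at most $n$ sensors has $f\ge c$, then $f(P)\ge\Gamma(c,\rho)-\epsilon$.
\item[(b)] For every $n_0$, given $\Omega$ and $n\ge n_0$, it is NP-hard to distinguish between the following cases: some network of $n$ sensors has $f\ge c$; every network of at most $\rho n$ sensors has $f\le\Gamma(c,\rho)+\epsilon$.
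\end{enumerate}
\end{thm}

The algorithm in (a) is Algorithm~\ref{alg}, with $p$ supplied by a linear program. Part (b) carries over to the three-dimensional environments $\Omega\times(0,1)$, since visibility there depends only on the projection to $\Omega$.

\subsection{Single sensors or parallel runs}

From now on $f=C_k$, and we write $\Gamma_k$ for \eqref{eq:Gamma}. In this case $\bar u(y)=y$, so
$$\Gamma_k(1,\rho)=\max_{|\nu|=k\rho}\Prob(X_\nu\ge k).$$
The function being maximized is neither concave nor convex in general. Still, outside a middle range, one of the two extreme schedules is best.

\begin{thm}\label{thm:ineq}
Let $\nu\in[0,\infty)^k$ and $\lambda=|\nu|>0$.
\begin{enumerate}
\item[(a)] If $\lambda\le k$, then $\Prob(X_\nu<k)\ge e^{-\lambda/k}$.
\item[(b)] For all $k$ and $\lambda$, $\Prob(X_\nu<k)\ge\min\{e^{-2},\,\Prob(\Poi(\lambda)<k)\}$.
\item[(c)] If $k\le3$, then $\Prob(X_\nu<k)\ge\min\{e^{-\lambda/k},\,\Prob(\Poi(\lambda)<k)\}$.
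\end{enumerate}
\end{thm}

Let $\OPT$ be the least size of a network with $C_k=1$. Define $r_k(\delta)$ and $\gamma_k(\delta)$ by
$$\Gamma_k(1,r_k(\delta))=1-\delta,\qquad \Prob\big(\Poi(k\gamma_k(\delta))<k\big)=\delta.$$

\begin{thm}\label{thm:ratio}
Fix $k\ge1$ and $\delta\in(0,1)$. For every $r>r_k(\delta)$, a polynomial-time algorithm finds a network with $C_k\ge1-\delta$ and at most $r\cdot\OPT+O(1)$ sensors. For $r<r_k(\delta)$ there is no such algorithm unless $\mathrm P=\mathrm{NP}$. Moreover,
$$r_k(\delta)=\begin{cases}\gamma_k(\delta),&\text{if }\delta\le e^{-2},\\ \ln(1/\delta),&\text{if }\delta\ge e^{-1}.\end{cases}$$
If $k\le3$, then $r_k(\delta)=\min\{\gamma_k(\delta),\ln(1/\delta)\}$ for every $\delta$.
\end{thm}

So for every coverage target of $86.5\%$ or more, no polynomial-time algorithm has a better asymptotic worst-case ratio than the weights \eqref{eq:weights}, unless $\mathrm P=\mathrm{NP}$. For every target of $63.2\%$ or less, the same holds for parallel runs.

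Theorem~\ref{thm:threshold} also allows comparison with networks that themselves leave part of $\Omega$ uncovered.

\begin{cor}\label{cor}
Let $c\in(0,1]$.
\begin{enumerate}
\item[(a)] $\Gamma_k(c,\rho)<c$ for every $\rho$.
\item[(b)] $\Gamma_k(c,\rho)=c\,(1-e^{-\rho})$ for $\rho\le1$.
\item[(c)] $\Gamma_k(c,\rho)\ge(1-\delta)c$ for $\rho\ge2\gamma_k(\delta)+\ln4$.
\end{enumerate}
\end{cor}

By (a), some slack in coverage is necessary: against the optimum for the same $\delta$, no constant ratio is possible unless $\mathrm P=\mathrm{NP}$. By (b), with no extra sensors the attainable share of the optimal coverage is $1-1/e$ for every $k$. In contrast, the best ratio for the equal-weight substitute is $1-k^ke^{-k}/k!$ \cite{BFGG}, which tends to $1$.

\section{Comparison of the guarantees}

The theorem of \cite{TT} gives $1-f(P)\le e^{-\rho}$ after $\rho\cdot\OPT$ exact greedy steps. Since $1-f\ge w_k(1-C_k)$, this certifies $C_k\ge1-\delta$ at $\rho=\ln(1/(w_k\delta))$. Decreasing weights have $w_k\le1/k$, so the best ratio obtained in this way is $\ln(k/\delta)$. It grows with $k$, whereas $\gamma_k(\delta)$ tends to $1$. Indeed, $2k\gamma_k(\delta)$ is the upper $\delta$-quantile of the $\chi^2$ law with $2k$ degrees of freedom.

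\begin{center}
\begin{tabular}{|r|l|c|c|c|}
\hline
$k$&$\delta$&$\ln(k/\delta)$&parallel runs, $\ln(1/\delta)$&weights \eqref{eq:weights}, $\gamma_k(\delta)$\\
\hline
3&0.3&2.303&\textbf{1.204}&1.205\\
3&0.1&3.401&2.303&\textbf{1.774}\\
3&0.01&5.704&4.605&\textbf{2.802}\\
10&0.1&4.605&2.303&\textbf{1.421}\\
10&0.01&6.908&4.605&\textbf{1.878}\\
\hline
\end{tabular}
\end{center}

The bold entries are the thresholds $r_k(\delta)$. The first three rows are the settings used in \cite{TT}. All entries are worst-case guarantees, not measurements on typical maps.

\section{Conclusion}

The function $\Gamma$ describes exactly what can be guaranteed for multiple coverage in polynomial time, and a greedy algorithm attains it. Two questions remain. For $k\ge4$ and $e^{-2}<\delta<e^{-1}$ we have identified the threshold only through a $k$-dimensional maximization. We conjecture, but have not proved, that it equals $\min\{\gamma_k(\delta),\ln(1/\delta)\}$ there too. Also, a prescribed minimum distance between sensors would forbid tight clusters, and our algorithm does not address that version.

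\appendix

\section{Proofs}\label{app}

We use two standard couplings. First, Bernoulli$(p)$ and $\Poi(p)$ can be coupled to differ with probability at most $p^2$. Second, $\Poi(a)$ and $\Poi(b)$ can be coupled to differ with probability at most $|a-b|$. Since $u$ is nondecreasing with values in $[0,1]$, the function $F$ is nondecreasing in each coordinate and
\begin{equation}\label{eq:lip}
|F(\nu)-F(\nu')|\le\sum_j|\nu_j-\nu'_j|.
\end{equation}
It follows that, for $\eta>0$,
\begin{equation}\label{eq:cont}
\Gamma(c,\rho)\le\Gamma(c,\rho+\eta)\le\Gamma(c,\rho)+k\eta,\qquad
\Gamma(c-\eta,\rho)\ge\Gamma(c,\rho)-\frac{k\rho\eta}{w_k}.
\end{equation}
The first statement follows by rescaling $\nu$. For the second, note that $\bar u(1)=1$ and that all slopes of $\bar u$ are at least $w_k$. If $\E\bar u(Y)\ge c-\eta$, take the least $t\in[0,1]$ for which $Y'=Y+t(1-Y)$ has $\E\bar u(Y')\ge c$. Then $\E(Y'-Y)\le\eta/w_k$, and \eqref{eq:lip} applies.

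\subsection{The algorithm}

\begin{proof}[Proof of Proposition~\ref{prop:greedy}]
Let $\Psi_t(P)=\int\psi_t(z,\Ov(z;P))\,d\mu$, and let $P_t$ be the list after step $t$. Conditioning on $B_t$ gives
$$\psi_{t-1}(z,o)-\psi_t(z,o)=p(z)\,[\psi_t(z,o+j_t)-\psi_t(z,o)],$$
and the bracket is nonnegative. Hence
\begin{align*}
\Psi_t(P_t)-\Psi_t(P_{t-1})=\mathcal G_t(x_t,P_{t-1})&\ge\sum_x\xi_x\mathcal G_t(x,P_{t-1})\\
&\ge\Psi_{t-1}(P_{t-1})-\Psi_t(P_{t-1}).
\end{align*}
So $\Psi_t(P_t)$ is nondecreasing in $t$. Its values at $t=T$ and $t=0$ are the two sides of the claim.
\end{proof}

\begin{lem}[Discretization]\label{lem:disc}
Given $\Omega$, $N$ and $\eta>0$, one can compute in polynomial time a probability measure $\mu$ on a finite set $\mathcal Z\subset\Omega$, and a family of open convex cells in $\Omega$, with the following properties.
\begin{enumerate}
\item[(i)] Every network of at most $N$ sensors has $\big|f(P)-\int u(\Ov(z;P))\,d\mu\big|\le\eta$.
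\item[(ii)] All points of a cell see the same subset of $\mathcal Z$. For every $x\in\Omega$, some cell sees every point of $\mathcal Z$ that $x$ sees.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\Omega$ have $m$ vertices. For $x\in\Omega$, consider the $m$ lines through the edges and the $m$ lines joining $x$ to the vertices. The function $\phi_x$ is constant on each open face of their arrangement inside $\Omega$.

Triangulate $\Omega$, and cut each triangle into $G^2$ congruent small triangles by lines parallel to its sides. Let $\mu$ put the volume of each small triangle at its centroid. Within one large triangle, a line meets the interiors of at most $3G$ small ones. So $\Ov(\cdot\,;P)$ is constant inside every small triangle, except for a family of total volume at most $6mN/G$. Taking $G\ge6mN/\eta$ gives (i).

As cells, take the open faces inside $\Omega$ of the arrangement of the edge lines and all lines joining $\mathcal Z$ to the vertices. Visibility is symmetric, so the first part of (ii) holds. Since $\Omega$ is open, the set of points that see a given $z$ is open. So any cell whose closure contains $x$ satisfies the second part.
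\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(a)]
Let $n\ge k$. Apply Lemma~\ref{lem:disc} with $N\ge\max(n,\rho n)$, and take one candidate in each cell. Solve
$$\max\sum_{z\in\mathcal Z}\mu(z)\bar u(y_z)\quad\text{subject to}\quad 0\le y_z\le1,\quad \sum_x\xi_x\phi_x(z)\ge\frac{ky_z}{n},$$
where $\xi$ is a probability distribution on the candidates. This is a linear program, because $\bar u$ is concave and piecewise linear. Suppose that $|P^*|\le n$ and $f(P^*)\ge c$. Move its sensors to candidates using (ii), let $\xi$ be their empirical distribution, and let $y_z=\min\{1,\Ov(z;P^*)/k\}$. By (i), the optimum of the program is at least $c-\eta$.

Take an optimal solution and put $p(z)=ky_z/n$. For every tuple of nonnegative integers $(n_1,\dots,n_k)$ with $\sum_jjn_j\le\rho n$, run Algorithm~\ref{alg} on a schedule with $n_j$ clusters of size $j$. There are polynomially many tuples, and $\psi_t$ is computable exactly in polynomial time. Keep the list of largest $\mu$-value. Replace repeated points by distinct points of the same cell, which does not change that value.

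Let $Y=y_z$ with $z\sim\mu$. Since $\E\bar u(Y)\ge c-\eta$, some $\nu$ with $|\nu|=k\rho$ has $\E F(Y\nu)\ge\Gamma(c-\eta,\rho)$. Consider the tuple $n_j=\lfloor\nu_jn/k\rfloor$. The laws $\Bin(n_j,p(z))$ and $\Poi(y_z\nu_j)$ can be coupled to differ with probability at most $n_j(k/n)^2+k/n$. Summing over $j$ gives $\psi_0(z,0)\ge F(y_z\nu)-(\rho+1)k^2/n$. By Proposition~\ref{prop:greedy} and (i), the output satisfies
$$f(P)\ge\Gamma(c-\eta,\rho)-(\rho+1)k^2/n-\eta.$$
By \eqref{eq:cont}, this is at least $\Gamma(c,\rho)-\epsilon$ for small $\eta$ and large $n_0$.
\end{proof}

\subsection{Hardness for set systems}

A \emph{set system} consists of sites, equally weighted targets, and a relation saying which sites see which targets. The \emph{value} of a list of sites is the average over all targets of $u(o)$, where $o$ is the number of entries of the list that see the target.

\begin{prop}\label{prop:abstract}
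Fix $c\in(0,1]$, $\rho,\epsilon>0$ and $n_0$. Given a set system and $n\ge n_0$, it is NP-hard to distinguish between the following cases: some $n$ distinct sites have value at least $c$; every list of at most $\rho n$ sites has value at most $\Gamma(c,\rho)+2\epsilon$.
\end{prop}

We use the hardness of Label Cover, which follows from the PCP theorem \cite{ALMSS} and parallel repetition \cite{Raz}; see \cite{Feige} for the regular form. For every $\zeta>0$ there are finite alphabets $\Sigma,\Sigma'$ for which the following is NP-hard. The input is a biregular bipartite graph on $Q\cup V_0$, with $|V_0|\ge2$, and a map $\pi_e:\Sigma\to\Sigma'$ for each edge. Labelings $\sigma:V_0\to\Sigma$ and $\tau:Q\to\Sigma'$ satisfy the edge $e=(q,v_0)$ if $\pi_e(\sigma(v_0))=\tau(q)$. One must distinguish the YES case, in which all edges can be satisfied at once, from the NO case, in which at most a fraction $\zeta$ can.

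Without concavity, a solution could profit from concentrating its budget on part of the instance. We prevent this in two ways. We pad each question with dummy coordinates, in the spirit of \cite{FK,Mosh}. We also draw the number of questions from many widely separated scales.

\begin{proof}
\emph{Padding.} Let $H\ge\max(k,2)$ be a large integer. Put $D=H^{8H+1}$ and $\zeta=1/D$. Let $V=V_0^D$ and $n=|V|\ge D$. A \emph{query} for $q\in Q$ is a pair $(v,\pi)$ drawn as follows. Choose a uniform edge $e=(q,v_0)$ at $q$ and a uniform position $d\le D$. Let $v\in V$ have $v_0$ in position $d$ and independent uniform entries elsewhere. Define $\pi:\Sigma^D\to\Sigma'$ by $\pi(a)=\pi_e(a_d)$.

Let $q$ be uniform, and let $(v,\pi)$, $(v',\pi')$ be independent queries for $q$. Then $v$ is uniform on $V$, and the following hold.
\begin{enumerate}
\item[(L1)] In the YES case, some $\sigma:V\to\Sigma^D$ and $\tau$ always satisfy $\pi(\sigma(v))=\tau(q)$.
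\item[(L2)] In the NO case, $\Prob\big(\pi(\sigma(v))=\pi'(\sigma(v'))\big)\le\zeta$ for every $\sigma:V\to\Sigma^D$.
\item[(L3)] For every $g:V\to\mathbb R$, $\operatorname{Var}\big(\E[g(v)\mid q]\big)\le\zeta\,\E g(v)^2$.
\end{enumerate}
For (L1), label coordinatewise. For (L2), note that $\sigma(v)_d$ is a random label for $v_0$ whose law, given the edge, depends only on $v_0$. Likewise $\pi'(\sigma(v'))$ is an independent random label for $q$. Random labelings satisfy at most a fraction $\zeta$ of the edges on average.

For (L3), we may assume that $g$ has mean zero. Let $g_d(v_0)$ be the average of $g$ over the tuples with $v_0$ in position $d$. The functions $v\mapsto g_d(v_d)$ are projections of $g$ onto mutually orthogonal subspaces, so $\sum_d\E g_d^2\le\E g^2$. By Jensen's inequality, the variance in question is at most $D^{-1}\sum_d\E g_d^2$.

Summing (L3) over the indicator functions of points gives $\Prob(v=v')\le1/n+\zeta\le2\zeta$.

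\medskip\noindent\emph{Construction.} Choose $Y$ with $\E\bar u(Y)\ge c$ and $\max_{|\nu|=k\rho}\E F(Y\nu)<\Gamma(c,\rho)+\epsilon$. We may assume that $Y$ takes finitely many rational values with rational probabilities. To arrange this, round $Y$ up to a fine grid and move a little probability to the value $1$. By \eqref{eq:lip} and rescaling, every $\nu$ satisfies
\begin{equation}\label{eq:Ybound}
\E F(Y\nu)\le\Gamma(c,\rho)+\epsilon+(|\nu|-k\rho)_+.
\end{equation}
For each value $y$ of $Y$, the definition of $\bar u$ gives a random variable $K_y\in\{0,\dots,k\}$, with rational probabilities, such that $\E K_y=ky$ and $\E u(K_y)=\bar u(y)$.

The sites are the pairs $(v,a)\in V\times\Sigma^D$. A random target is generated in three steps.
\begin{itemize}
\item Choose $h$ uniformly from $\{H^2,H^4,\dots,H^{2H}\}$.
\item Choose a uniform $q$ and $h$ independent queries $(v_1,\pi_1),\dots,(v_h,\pi_h)$ for it.
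\item Draw $y$ from the law of $Y$. Given $y$, draw independently for each $b\in\Sigma'$ a copy of $K_y$ and a uniform subset $I_b\subseteq\{1,\dots,h\}$ of that size.
\end{itemize}
If two of the $v_i$ coincide, every site sees the target. Otherwise it is seen exactly by the sites $(v_i,a)$ with $i\in I_{\pi_i(a)}$. There are polynomially many outcomes, and their probabilities have a common denominator of polynomial size. So we can make the targets equally weighted by repeating them.

\medskip\noindent\emph{The YES case.} Take the $n$ sites $(v,\sigma(v))$. If the $v_i$ are distinct, the target is seen $|I_{\tau(q)}|$ times. Otherwise it is seen $n\ge k$ times. The value is therefore at least $\E\bar u(Y)\ge c$.

\medskip\noindent\emph{The NO case.} Fix a list of at most $\rho n$ sites. Let $M(v)$ be the number of its entries with first coordinate $v$, so that $\E M(v)\le\rho$. Given $h$, call $v$ \emph{light} if $M(v)\le h/H$, \emph{heavy} if $M(v)>hH$, and \emph{medium} otherwise. We discard four events.
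\begin{enumerate}
\item Two of the $v_i$ coincide. Given $h$, this has probability at most $h^2\zeta\le1/H$.
\item Some $v_i$ is heavy. By Markov's inequality, this has probability at most $\rho/H$.
\item Some medium $v_i$ has a listed site $(v_i,a)$ with $i\in I_{\pi_i(a)}$. Since $\Prob(i\in I_b)\le k/h$, the probability given $h$ is at most $k\,\E[M(v);\,h/H<M(v)\le hH]$. These ranges are disjoint for the $H$ values of $h$. So the overall probability is at most $k\rho/H$.
\item Two distinct light vertices $v_i,v_{i'}$ have listed sites $(v_i,a)$, $(v_{i'},a')$ with $\pi_i(a)=\pi_{i'}(a')$. Label each light vertex independently by a random one of its at most $h$ listed labels, if it has any. Label all other vertices arbitrarily. By (L2), each pair $i,i'$ contributes probability at most $h^2\zeta$. The total is at most $h^4\zeta\le1/H$.
\end{enumerate}

Let $m_{i,b}$ be the number of entries $(v_i,a)$ with $\pi_i(a)=b$ if $v_i$ is light, and $0$ otherwise. Outside events 1--3, the target is seen
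$$X=\sum_{i,b}m_{i,b}\mathbf 1\{i\in I_b\}$$
times. Condition on $h$ and on queries outside events 1 and 4. For each $b$, at most one $i$ has $m_{i,b}>0$. So, given $y$, the indicators that occur in $X$ are independent Bernoulli$(ky/h)$ variables. Put
$$\nu_j=\frac kh\,\#\{(i,b):\min(m_{i,b},k)=j\},\qquad W=\frac1h\sum_{i=1}^hM_0(v_i),$$
where $M_0$ equals $M$ on light vertices and $0$ elsewhere. Then $|\nu|\le kW$, at most $hW$ indicators occur, and $\nu$ does not depend on $y$. Replacing $m_{i,b}$ by $\min(m_{i,b},k)$ does not change $u(X)$. The Poisson coupling and \eqref{eq:Ybound} now bound the conditional expectation of $u(X)$ by
$$\E F(Y\nu)+\frac{k^2W}{h}\le\Gamma(c,\rho)+\epsilon+k(W-\rho)_++\frac{k^2W}{h}.$$
Now condition on $h$ only. We have $\E W\le\rho$. The queries are independent given $q$, so (L3) gives
$$\operatorname{Var}W\le\Big(\frac1h+\zeta\Big)\E M_0(v)^2\le\frac2h\cdot\frac hH\,\rho=\frac{2\rho}{H}.$$
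Hence $\E(W-\rho)_+\le\sqrt{2\rho/H}$. Altogether, the value of the list is at most $\Gamma(c,\rho)+\epsilon+O(H^{-1/2})$, with a constant that depends only on $k$ and $\rho$. It remains to take $H$ large, which also ensures $n\ge n_0$.
\end{proof}

\subsection{From set systems to polygons}

\begin{lem}\label{lem:polygon}
Given a set system with $S$ sites and $Z$ targets, and $\epsilon>0$, one can construct in polynomial time an environment $\Omega$ with the following properties.
\begin{enumerate}
\item[(i)] If $n$ distinct sites have value at least $c$, then some network of $n+2k$ sensors has $f\ge c$.
\item[(ii)] For every list $P$ of $N$ sensors, some list of at most $N$ sites has value at least $f(P)-\epsilon-NS/Z$.
\end{enumerate}
\end{lem}

\begin{proof}
Number the sites $s=1,\dots,S$ and the targets $z=1,\dots,Z$. In this proof $(x,y)$ are coordinates in the plane. Put
$$d=S+3,\quad A=d(Z+1),\quad\eta=\frac1{10Z},\quad\kappa=\frac{\eta}{10A},\quad L=\frac{4(S+1)}{\eta},$$
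and let $\ell_z(x,y)=x-dzy$. The environment is a hall, divided by a wall with slits, with one long corridor for each target.
\begin{itemize}
\item The hall is the rectangle $(-AL,AL)\times(-1,L)$, with the holes below removed.
\item Whenever $s$ sees $z$, remove from the segment $[0,A]\times\{1\}$ the \emph{slit} $|x-s-dz|<\eta$. The centers of the slits are distinct integers, so the remaining closed intervals have length at least $1/2$. On each of them erect an upward isosceles triangle of height $\kappa$. These closed triangles are the holes.
\item The corridor of $z$ is $\{0<\ell_z<S+1,\ L\le y<R\}$. The corridors open into the hall, have equal areas, and have disjoint closures.
\end{itemize}
The \emph{far part} of a corridor is the part with $y\ge L+(S+1)(L+1)/\eta$. Choose $R$, of polynomial size, so that the far parts make up at least $1-\epsilon$ of the volume.

\medskip\noindent(i) Place site $s$ at $(s,0)$, and suppose that $s$ sees $z$. Consider a segment from $(s,0)$ to a point of the corridor of $z$. It stays in the strip $0<\ell_z<S+1$. At heights up to $2$ it satisfies $|\ell_z-s|\le2(S+1)/L=\eta/2$. So at heights in $[1,1+\kappa]$ it satisfies $|x-s-dz|\le\eta/2+dz\kappa<\eta$, and it misses the holes. Thus $(s,0)$ sees the whole corridor.

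Add $k$ sensors below the wall. They see the convex part $y<1$ of the hall. Add $k$ more with $|x|<1$ and $y=2$. The sloping sides of the holes have slopes at most $4\kappa$ in absolute value, so these sensors lie strictly above all lines through those sides. If a segment from such a sensor meets a hole, it stays below both sloping lines of that hole from then on. It therefore ends in the hole or at a height below $1$. So these sensors see the part $y>1$ of the hall. The hall is now seen $k$ times almost everywhere, and (i) follows.

\medskip\noindent(ii) Say that a sensor \emph{reaches} $z$ if it sees some point of the far part of the corridor of $z$. We claim that each sensor either reaches at most $S$ targets, or reaches only targets that are seen by one common site.

A sensor in a corridor sees no other corridor. Let a sensor $(x,y)$ in the hall reach $z$. The line of sight runs inside the corridor from height $L$ to the far part, so along it $\ell_z$ changes by at most $\eta/(L+1)$ per unit of height. On the portion within the hall, $\ell_z$ therefore varies by at most $\eta$ and stays in $(-\eta,S+1+\eta)$.

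If $y\ge1$, the values $\ell_z(x,y)$ for different $z$ differ by at least $d$. So the sensor reaches only one target.

If $y<1$, the line of sight passes through a slit. By the range of $\ell_z$, this slit belongs to $z$. Hence $|\ell_z(x,y)-s(z)|<2\eta$ for some site $s(z)$ that sees $z$. Suppose that the sensor reaches more than $S$ targets. Then $s(z)=s(z')$ for some $z\ne z'$, and so $d|y|<4\eta$. Every reached target $z''$ then satisfies
$$|s(z'')-s(z)|<4\eta+dZ|y|<4\eta+4\eta Z<1.$$
So $s(z'')=s(z)$, which proves the claim.

Discard the at most $NS$ targets reached by sensors of the first kind. Replace every other sensor by its common site. On the far part of each remaining corridor, $\Ov$ is at most the number of listed sites that see the target. This gives (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(b)]
Apply Proposition~\ref{prop:abstract} with $\rho+\epsilon$ in place of $\rho$, and with $n$ so large that $\rho(n+2k)\le(\rho+\epsilon)n$. Repeat all targets equally often until $Z\ge(\rho+\epsilon)nS/\epsilon$. Apply Lemma~\ref{lem:polygon}, and output $\Omega$ and $n+2k$. In the YES case, some network of $n+2k$ sensors has $f\ge c$. In the NO case, every list of at most $\rho(n+2k)$ sensors has
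$$f\le\Gamma(c,\rho+\epsilon)+4\epsilon\le\Gamma(c,\rho)+(k+4)\epsilon,$$
by \eqref{eq:cont}. Rescaling $\epsilon$ completes the proof.
\end{proof}

\subsection{The compound Poisson inequality}

Let $E,E',E_1,E_2,\dots$ be independent exponential variables of mean $1$. A positive linear combination of them has a log-concave density, and hence a log-concave survival function. If $A\ge0$ is independent of $E$ and $x>0$, then the density of $A+xE$ at $t>0$ is
\begin{equation}\label{eq:density}
\Prob(A\le t<A+xE)/x.
\end{equation}
Let $\Delta=\{a\in[0,\infty)^k:\sum_ia_i=k\}$, and write $S_a=\sum_ia_iE_i$.

\begin{lem}\label{lem:chain}
If $|\nu|=\lambda>0$, then $\Prob(X_\nu<k)\ge\min_{a\in\Delta}\Prob(S_a>\lambda)$.
\end{lem}

\begin{proof}
Put $\theta_j=j\nu_j/\lambda$, so that $\sum_j\theta_j=1$. Let $X(t)$ be the compound Poisson process that makes jumps of size $j$ at rate $\theta_j/j$. Then $X(\lambda)$ has the law of $X_\nu$. The function $v_t(s)=\Prob(s+X(\lambda-t)<k)$ vanishes for $s\ge k$ and satisfies
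$$\partial_tv_t(s)=-\sum_j\frac{\theta_j}{j}\big(v_t(s+j)-v_t(s)\big).$$

A \emph{chain} is a sequence $x=(x_1,x_2,\dots)$ in $\{1,\dots,k\}$. Put $s_i=\sum_{l\le i}x_l$ and $A_i=\sum_{l\le i}x_lE_l$, and let $f_i$ be the density of $A_i$ for $i\ge1$. Consider a walker who is at $s_i$ during $[A_i,A_{i+1})$. The mean of $v_t$ at the walker's position is
$$m_x(t)=\sum_{i=0}^{k-1}\Prob(A_i\le t<A_{i+1})\,v_t(s_i).$$
This depends only on $x_1,\dots,x_k$. So $m(t)=\min_xm_x(t)$ is a minimum of finitely many smooth functions on $[0,\lambda]$. We have $m(0)=\Prob(X_\nu<k)$. Also $m_x(\lambda)=\Prob(A_l>\lambda)$, where $l\le k$ is the first index with $s_l\ge k$. Lowering $x_l$ until $s_l=k$ shows that $m(\lambda)\ge\min_{a\in\Delta}\Prob(S_a>\lambda)$.

It remains to prove that $m$ is nonincreasing. It is Lipschitz, so it suffices to show that $m_x'(t)\le0$ whenever $0<t<\lambda$ and $x$ attains the minimum at $t$. Fix such $t$ and $x$, and omit $t$ from the notation. By \eqref{eq:density}, the walker is at $s_i$ with probability $x_{i+1}f_{i+1}$. It leaves $s_i$ at rate $1/x_{i+1}$. Therefore
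\begin{equation}\label{eq:mprime}
m_x'=\sum_j\frac{\theta_j}{j}\sum_{i=0}^{k-1}f_{i+1}D_{i,j},
\end{equation}
where
$$D_{i,j}=j\big(v(s_{i+1})-v(s_i)\big)-x_{i+1}\big(v(s_i+j)-v(s_i)\big).$$

Fix $j$. For $0\le i\le k$, let $x^{(i)}$ be the chain obtained by inserting $j$ after the first $i$ entries of $x$, and let $e_i=m_{x^{(i)}}-m_x$. Then $e_i\ge0$ by minimality, and $e_k=0$. Let $g_i$ be the density of $A_i+jE$.

The chains $x^{(i)}$ and $x^{(i+1)}$ differ by swapping the adjacent entries $j$ and $x_{i+1}$. Their walkers have the same law on the positions below $s_i$ and on the positions from $s_{i+1}+j$ on. By \eqref{eq:density}, the first walker is at $s_i+j$ with probability $x_{i+1}g_{i+1}$, and the second is at $s_{i+1}$ with probability $jg_{i+1}$. In both cases the remaining probability is at $s_i$. Hence
$$e_{i+1}-e_i=g_{i+1}D_{i,j}.$$
Put $r_i=f_{i+1}/g_{i+1}>0$. The inner sum in \eqref{eq:mprime} equals
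$$\sum_{i=0}^{k-1}r_i(e_{i+1}-e_i)=-r_0e_0-\sum_{i=1}^{k-1}(r_i-r_{i-1})e_i.$$

So it is enough to show that $r_i$ is nondecreasing in $i$. By log-concavity, $f_i(t-s)/f_i(t)$ is nondecreasing in $t>0$ for each $s>0$. Averaging over $s=x_{i+1}E_{i+1}$ shows that $f_{i+1}/f_i$ is nondecreasing on $(0,\infty)$. Thus
$$\frac{f_{i+1}(t-s)}{f_{i+1}(t)}\le\frac{f_i(t-s)}{f_i(t)}\qquad(0<s<t).$$
Both sides vanish for $s>t$. Averaging over $s=jE$ gives $g_{i+1}/f_{i+1}\le g_i/f_i$, as required.
\end{proof}

\begin{lem}\label{lem:mode}
Let $g$ be the density of $\sum_{i=1}^mb_iE_i$, where $m\ge3$ and all $b_i>0$. If $\lambda>0$ and $g'(\lambda)\ge0$, then $\lambda\le\sum_ib_i-\min_ib_i$.
\end{lem}

\begin{proof}
Let $h_i$ be the convolution of $g$ with the density of $b_iE$. The Laplace transform of $g$ is $\prod_i(1+b_is)^{-1}$. Comparing transforms gives
$$tg(t)=\sum_ib_ih_i(t),\qquad h_i+b_ih_i'=g.$$
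Since $g$ is log-concave and $g'(\lambda)\ge0$, it is nondecreasing on $[0,\lambda]$. So $h_i(\lambda)\le g(\lambda)$, which means that $h_i'(\lambda)\ge0$. Differentiating the first identity gives $\sum_ib_ih_i'(\lambda)=g(\lambda)+\lambda g'(\lambda)\ge g(\lambda)$. Therefore
$$\lambda g(\lambda)=g(\lambda)\sum_ib_i-\sum_ib_i^2h_i'(\lambda)\le g(\lambda)\Big(\sum_ib_i-\min_ib_i\Big).$$
Divide by $g(\lambda)>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ineq}]
Let $a\in\Delta$ minimize $\Prob(S_a>\lambda)$, and put $G(t)=\Prob(S_a>t)$. By Lemma~\ref{lem:chain}, $\Prob(X_\nu<k)\ge G(\lambda)$. The function $\ln G$ is concave, $G(S_a)$ is uniform on $(0,1)$, and $\E S_a=k$. So Jensen's inequality gives Gr\"unbaum's bound
\begin{equation}\label{eq:grunbaum}
\ln G(k)\ge\E\ln G(S_a)=-1.
\end{equation}

(a) Since $\ln G(0)=0$, concavity and \eqref{eq:grunbaum} give $\ln G(\lambda)\ge-\lambda/k$ for $\lambda\le k$.

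(b) If $a=(1,\dots,1)$, then $G(\lambda)=\Prob(\Poi(\lambda)<k)$. Otherwise let $\alpha>\beta\ge0$ be the largest and smallest coordinates of $a$. Let $a'$ be obtained by replacing one coordinate $\alpha$ and one coordinate $\beta$ by their mean $b=(\alpha+\beta)/2$. Let $g$ be the density of $S_a+bE+bE'$. We have
$$(1+bs)^2-(1+\alpha s)(1+\beta s)=\tfrac14(\alpha-\beta)^2s^2.$$
Since $g(0)=0$, comparing Laplace transforms gives
$$\Prob(S_{a'}>\lambda)-\Prob(S_a>\lambda)=\tfrac14(\alpha-\beta)^2g'(\lambda).$$
So $g'(\lambda)\ge0$ by the choice of $a$. The positive coefficients in $S_a+bE+bE'$ sum to $k+\alpha+\beta$, and each is at least $\beta$. Lemma~\ref{lem:mode} yields $\lambda\le k+\alpha$.

For every real $y$ we have $\Prob(\alpha E>y+\alpha)\ge e^{-1}\Prob(\alpha E>y)$. Condition on all terms of $S_a$ except one with coefficient $\alpha$, and use \eqref{eq:grunbaum}. This gives
$$G(\lambda)\ge G(k+\alpha)\ge e^{-1}G(k)\ge e^{-2}.$$

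(c) The case $k=1$ is trivial. For $k=2$ we have $\Prob(X_\nu<2)=e^{-(\lambda+\nu_1)/2}(1+\nu_1)$. This is log-concave in $\nu_1\in[0,\lambda]$, so it is smallest at an endpoint. The endpoints give the two values in the statement.

For $k=3$ we may assume $\lambda>3$, by (a). We have
$$\Prob(X_\nu<3)=e^{-\nu_1-\nu_2-\nu_3}\big(1+\nu_1+\nu_1^2/2+\nu_2\big).$$
For fixed $\nu_1$ this is log-concave on the segment $2\nu_2+3\nu_3=\lambda-\nu_1$. So we may assume that $\nu_2=0$ or $\nu_3=0$. If $\nu_2=0$, the expression is log-concave in $\nu_1\in[0,\lambda]$, and again the endpoints give the two values. If $\nu_3=0$, it equals
$$e^{-(\lambda+\nu_1)/2}\big(1+(\lambda+\nu_1+\nu_1^2)/2\big).$$
Its derivative in $\nu_1$ has the sign of $3\nu_1-\nu_1^2-\lambda<0$. So the minimum is at $\nu_1=\lambda$.
\end{proof}

\subsection{The thresholds}

\begin{proof}[Proof of Theorem~\ref{thm:ratio}]
The function $\Gamma_k(1,\cdot)$ is continuous by \eqref{eq:cont}. It is strictly increasing, because raising $\nu_k$ by $t$ multiplies $\Prob(X_\nu<k)>0$ by $e^{-t}$. It starts at $0$ and tends to $1$. So $r_k(\delta)$ is well defined.

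Let $r>r_k(\delta)$. Choose a rational $\rho\in(r_k(\delta),r)$ and $\epsilon>0$ with $\Gamma_k(1,\rho)\ge1-\delta+3\epsilon$. Run the algorithm of Theorem~\ref{thm:threshold}(a), with $c=1$, for $n=n_0,n_0+1,\dots$. Estimate the coverage of each output to within $\epsilon$ by Lemma~\ref{lem:disc}, and stop once the estimate is at least $1-\delta+\epsilon$. This happens by $n=\max(n_0,\OPT)$ at the latest. The time is polynomial, since $k$ sensors in each triangle of a triangulation give $C_k=1$.

Let $r<r_k(\delta)$. Choose a positive rational $\rho\in(r,r_k(\delta))$ and $\epsilon>0$ with $\Gamma_k(1,\rho)+\epsilon<1-\delta$. Apply Theorem~\ref{thm:threshold}(b) with $c=1$ and large $n_0$. An algorithm with the stated guarantee would use at most $\rho n$ sensors in the first case and more than $\rho n$ in the second. It would therefore distinguish them.

Finally, the laws $\Poi(k\rho)$ and $k\cdot\Poi(\rho)$ are of the form $X_\nu$ with $|\nu|=k\rho$. If $\delta\le e^{-2}$, Theorem~\ref{thm:ineq}(b) shows that the first is extremal at $\rho=\gamma_k(\delta)$. If $\delta\ge e^{-1}$, Theorem~\ref{thm:ineq}(a) shows that the second is extremal at $\rho=\ln(1/\delta)\le1$. If $k\le3$, Theorem~\ref{thm:ineq}(c) shows that one of the two is extremal at every $\rho$. This gives the three formulas.
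\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Taking $Y$ to be Bernoulli$(c)$ gives $\Gamma_k(c,\rho)\le c\,\Gamma_k(1,\rho)$. This proves (a). With Theorem~\ref{thm:ineq}(a), it also proves the upper bound in (b). For the lower bound, use only clusters of size $k$. Then $F(y\nu)=1-e^{-\rho y}\ge y(1-e^{-\rho})$ for $y\in[0,1]$.

For (c), use single sensors at rate $2k\gamma_k(\delta)$ together with clusters of size $k$ at rate $\ln4$. For $y\ge1/2$, the single sensors alone give $F(y\nu)\ge1-\delta$. For $y\le1/2$, the clusters alone give $F(y\nu)\ge1-4^{-y}\ge y$. So $\E F(Y\nu)\ge(1-\delta)\,\E Y$ for every $Y$.
\end{proof}

\end{document}
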